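# Second order conditions in optimal control problems with mixed equality-type constraints that lose rank at fold points

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove matching second order necessary and sufficient conditions for optimal control problems with endpoint constraints and mixed equality-type constraints whose control gradients become linearly dependent on the reference trajectory. The data are smooth and the control is piecewise Lipschitz. Over the reference state, rank is lost only at finitely many interior points of the trajectory, at which the control is continuous. Each of these points is a fold (corank one, Morse type) and is passed nondegenerately. Neither normality nor controllability is assumed. Every Pontryagin minimum satisfies a quadratic necessary condition. Its strict version implies a strict bounded strong minimum and, on relatively compact domains, characterizes quadratic growth of the violation function. The multipliers may be unbounded or have atoms, and optimality may be decided by critical variations that cannot be approximated by bounded ones.

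**Keywords:** nonregular mixed constraint, fold, discontinuous control, maximum principle, critical cone, quadratic form, quadratic growth.

## 1. Introduction

This paper deals with quadratic optimality conditions in the problem

$$J(p)\to\min,\qquad F(p)\le0,\qquad K(p)=0,\tag{1}$$

$$\dot x=f(t,x,u),\qquad g(t,x,u)=0,\qquad (t,x,u)\in\mathcal Q,\tag{2}$$

on an interval $\Delta=[t_0,t_1]$. Here $p=(x(t_0),x(t_1))$, the set $\mathcal Q$ is open, and all data are of class $C^\infty$. A *trajectory* is a solution of (2) with $x$ Lipschitz and $u$ bounded and measurable. It is *admissible* if it satisfies the constraints in (1). A point of the surface $g=0$ is *regular* if $g_u$ has full row rank there.

When all points are regular, the theory is complete even for discontinuous controls; see Milyutin and Osmolovskii (1998) and Osmolovskii (2004). Osmolovskii (2009), which is our starting point, carries it over to a variable time interval. Regularity with respect to the control is also assumed in the extensions to mixed inequalities by Osmolovskii (2011, 2012) and by Bonnans, Dupuis and Pfeiffer (2014). The Jacobi theory of Agrachev and Motta (2026) for broken extremals concerns control sets that do not depend on the state.

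Optimal trajectories do pass through nonregular points. Consider a vehicle that uses all available friction on a path of curvature $c(t)$, where $t$ is arc length. Its squared speed satisfies $\dot x=2u$, $u^2+c(t)^2x^2=1$. A continuous transition from braking to acceleration goes through $u=0$, where $g_u=0$. The same happens when a solution of a differential-algebraic system changes sheet at a folded singularity; see Takens (1976) and Davydov (1994). Near such a point the set of available controls is not Lipschitz in the state and may be empty, and the linearized constraint has nonclosed range in $L^\infty$.

Nonregular mixed constraints have been studied mainly at first order and for inequalities. This work goes back to Dubovitskii and Milyutin (see the survey by Dmitruk, 2009). It was continued by Becerril and de Pinho (2021), Dmitruk and Osmolovskii (2022) and, for an isolated nonregular instant, Becerril and Cortez (2026). We know of no matching pair of second order conditions for a general problem (1), (2) in which $g_u$ changes rank along the trajectory.

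Our aim is to give such conditions for nondegenerate passages through folds, which are the simplest singularities of $g$. We place no restriction on the dynamics at the fold. Three features distinguish the result from the regular theory.

- The multiplier of the mixed constraint may be unbounded or have an atom. The quadratic form therefore takes values in $(-\infty,+\infty]$.
- Near a fold, the Legendre condition extends to a direction transversal to the constraint.
- Bounded critical variations need not be dense in the critical cone. The necessary condition nevertheless holds on the whole cone.

We do not treat higher corank, degenerate folds, arcs of nonregular points, or folds at endpoints or at jumps of the control. A variable time interval is handled by the substitution (24)–(28) of Osmolovskii (2009). It preserves our assumptions, so the theorems apply to the transformed problem.

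The order function and the violation function used below come from Levitin, Milyutin and Osmolovskii (1978) and Osmolovskii (2004), and the terms at jumps of the control are Osmolovskii's. The term attached to an atom is the touch point term known for state constraints; see Bonnans and Hermant (2009). Sliding modes combined with separation are a classical tool of Gamkrelidze and of Dubovitskii and Milyutin. What is new is the analysis at the fold.

Let $\mathcal T=(x^0,u^0)$ be an admissible trajectory whose graph has its closure in $\mathcal Q$.

**Definition 1.1.** Trajectories $(x_j,u_j)$ *converge to $\mathcal T$ in the Pontryagin sense* if $x_j\to x^0$ uniformly, $u_j\to u^0$ in $L^1$, and their graphs lie in one compact subset of $\mathcal Q$. The trajectory $\mathcal T$ is a *Pontryagin minimum* if no such sequence is admissible with $J(p_j)<J(p^0)$ for all $j$.

**Definition 1.2.** The trajectory $\mathcal T$ is a *strict bounded strong minimum* if for every compact $\mathcal C\subset\mathcal Q$ there is $\varepsilon>0$ such that $J(p)>J(p^0)$ for every other admissible trajectory with graph in $\mathcal C$ and $\|x-x^0\|_\infty<\varepsilon$.

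We do not distinguish between essential and unessential state components.

## 2. Necessary conditions for a Pontryagin minimum

The following assumptions are in force throughout.

**(H1)** The control $u^0$ is piecewise Lipschitz, with a finite set of jump points $\Theta=\{t^k\}\subset(t_0,t_1)$.

**(H2)** Put $U(t)=\{u: (t,x^0(t),u)\in\mathcal Q,\ g(t,x^0(t),u)=0\}$. All points $(t,x^0(t),u)$ with $u\in U(t)$ are regular, except for the points $(\theta,x^0(\theta),u^0(\theta))$ with $\theta$ in a finite set $Z\subset(t_0,t_1)\setminus\Theta$.

**(H3)** Each exceptional point is a *fold*. This means that near it there are a smooth invertible change of control $u=\Phi(t,x,z,v,\hat g)$, centred at the point, and a smooth invertible matrix $A(t,x,u)$ such that

$$Ag=(G,\hat g),\qquad G=q(z)-\varphi(t,x),\tag{3}$$

where $q$ is a nondegenerate quadratic form and $\dim z\ge1$. Moreover, the fold is *passed nondegenerately*: for some $\eta\in(0,1]$,

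$$z^0(t)=\dot z_\pm\,(t-\theta)+O(|t-\theta|^{1+\eta})\quad(t\to\theta\pm),\qquad q(\dot z_\pm)\ne0.\tag{4}$$

By the Morse lemma with parameters, (3) holds whenever $g_u$ has corank one and $\nu g_{uu}$ is nondegenerate on $\ker g_u$ for a row $\nu\neq0$ with $\nu g_u=0$. The variable $v$, which may be absent, allows for further controls that do not enter the constraint. Changing a sign in $A$ if necessary, we take $q$ to be positive definite or indefinite.

Near a fold we put $\omega=(z,v)$, write $f(t,x,\omega)$ for $f(t,x,\Phi(t,x,\omega,0))$, and set

$$a=\varphi_t+\varphi_xf,\qquad b=a_\omega\ \text{at the fold},\qquad n_\pm=(q'(\dot z_\pm),0).$$

The side $\pm$ of the fold is called *free* if the row $b$ is not a multiple of $n_\pm$. Otherwise $b=\kappa_\pm n_\pm$, and $\kappa_\pm$ is the *exponent* of that side.

Let

$$H=\psi f,\qquad \bar H=H-\nu g,\qquad l=\alpha_0J+\alpha F+\beta K.$$

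Functions written without arguments are evaluated on $\mathcal T$. Denote by $\Lambda$ the set of tuples $\lambda=(\alpha_0,\alpha,\beta,\psi,\nu,(\mu_\theta)_{\theta\in Z})$ such that $\nu$ is integrable, $\psi$ is absolutely continuous between the points of $Z$ and has one-sided limits at them, and

$$\begin{aligned}
&\alpha_0\ge0,\quad \alpha\ge0,\quad \alpha F(p^0)=0,\quad \psi(t_0)=l_{x_0},\quad\psi(t_1)=-l_{x_1},\\
&\dot\psi=-\bar H_x,\quad \bar H_u=0,\quad \psi(\theta+)-\psi(\theta-)=-\mu_\theta\varphi_x,\\
&\mu_\theta\ge0,\quad\text{and }\mu_\theta=0\text{ if $q$ is indefinite},\\
&H(t,x^0(t),u,\psi(t))\le H(t,x^0(t),u^0(t),\psi(t))\quad(u\in U(t),\ t\notin\Theta\cup Z).
\end{aligned}\tag{5}$$

Let $M_0$ be the set of $\lambda\in\Lambda$ with $\alpha_0+|\alpha|+|\beta|+\|\nu\|_1+|\mu|=1$.

In the coordinates of a fold we write $\nu$ for the first component of $\nu A^{-1}$. The other components are bounded. The differential relations in (5) then hold with $\bar H=\psi f(t,x,\omega)-\nu G$.

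**Proposition 2.1.** *The set $\Lambda$ is a closed finite-dimensional convex cone, so $M_0$ is compact. For $\lambda\in\Lambda$, the following holds near each fold.*

(a) *$\mu_\theta b=0$.*

(b) *On each side, $\nu$ is bounded unless that side has an exponent $\kappa\in[-1,0)$. If $\kappa=-1$, then $\nu=O(|\log|t-\theta||)$. If $-1<\kappa<0$, then either $\nu$ is bounded or $|\nu|\asymp|t-\theta|^{-1-\kappa}$.*

(c) *$\nu\ge-C|\psi|$ with $C$ independent of $\lambda$, and $\nu$ is bounded if $q$ is indefinite.*

(d) *For each $\varepsilon>0$, we have $-\bar H_{\omega\omega}\ge-\varepsilon I$ on the whole space of $\omega$ for all $t\ne\theta$ close to $\theta$.*

Put $F_0=J-J(p^0)$, let $I_F=\{i\ge0:F_i(p^0)=0\}$, and write $w=(x,u)$. Square brackets $[\cdot]^k$ denote the jump at $t^k$. The *critical cone* $\mathcal K$ consists of all $\zeta=(\bar\xi,\bar x,\bar u)$ such that $\bar u\in L^2$, $\bar x$ is absolutely continuous between the points of $\Theta$, and

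$$\begin{aligned}
&F_i'\bar p\le0\ \ (i\in I_F),\qquad K'\bar p=0,\qquad \bar p=(\bar x(t_0),\bar x(t_1)),\\
&\dot{\bar x}=f_w\bar w,\qquad g_w\bar w=0,\qquad[\bar x]^k=[\dot x^0]^k\bar\xi_k .
\end{aligned}\tag{6}$$

As in the regular theory, let $D^k=\bar H_x^{k+}\dot x^0(t^k-)-\bar H_x^{k-}\dot x^0(t^k+)+[\bar H_t]^k$, and let $\bar x^k_{\rm av}$ be the mean of the two limits of $\bar x$ at $t^k$. Define

$$\begin{aligned}
\Omega(\lambda,\zeta)={}&\langle l_{pp}\bar p,\bar p\rangle-\int_\Delta\langle\bar H_{ww}\bar w,\bar w\rangle\,dt+\sum_k\Big(D^k\bar\xi_k^2+2[\dot\psi]^k\bar x_{\rm av}^k\bar\xi_k\Big)\\
&+\sum_{\theta\in Z}\mu_\theta\Big(\frac{(a_x\bar x(\theta))^2}{2q(\dot z_+)}-\langle\varphi_{xx}\bar x(\theta),\bar x(\theta)\rangle\Big).
\end{aligned}\tag{7}$$

Since $g=0$, $\bar H_u=0$ and $g_w\bar w=0$, the integrand in (7) has the same value in the coordinates of a fold. There $-\langle\bar H_{ww}\bar w,\bar w\rangle$ equals $2\nu q(\bar z)$ plus an integrable function. By Proposition 2.1(c), $\Omega$ is well defined with values in $(-\infty,+\infty]$.

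**Theorem 2.1.** *Assume* (H1)–(H3). *If $\mathcal T$ is a Pontryagin minimum, then Condition $\mathcal A$ holds: $M_0\neq\emptyset$, and for each $\zeta\in\mathcal K$ there is $\lambda\in M_0$ with $\Omega(\lambda,\zeta)\ge0$.*

## 3. Sufficient conditions for a bounded strong minimum

Let $u^{k\pm}=u^0(t^k\pm)$ and

$$\Gamma(t,u)=\min\Big\{1,\ |u-u^0(t)|^2,\ \min_{k,\pm}\big(|u-u^{k\pm}|^2+|t-t^k|\big)\Big\}.$$

For any pair $(x,u)$ with $x$ absolutely continuous, $u$ measurable and graph in a compact subset of $\mathcal Q$, define the *order* $\gamma$ and the *violation function* $\sigma$ by

$$\gamma=|x(t_0)-x^0(t_0)|^2+\int_\Delta\Gamma(t,u)\,dt,$$

$$\sigma=\sum_{i\ge0}F_i(p)^++|K(p)|+\|\dot x-f(t,x,u)\|_1+\|g(t,x,u)\|_\infty .$$

We say that *quadratic growth holds on a compact set* $\mathcal C\subset\mathcal Q$ if there are $c,\varepsilon>0$ such that $\sigma\ge c\gamma$ for all pairs with graph in $\mathcal C$ and $\|x-x^0\|_\infty<\varepsilon$.

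*Condition $\mathcal B$* consists of the following two requirements.

**(B1)** There is $\lambda\in\Lambda$ such that, for every compact $\mathcal C\subset\mathcal Q$ and some $c=c(\mathcal C)>0$,

$$H(t,x^0,u,\psi)+c\,\Gamma(t,u)\le H(t,x^0,u^0,\psi)$$

whenever $t\notin\Theta\cup Z$, $u\in U(t)$ and $(t,x^0(t),u)\in\mathcal C$.

**(B2)** For each $\zeta\in\mathcal K\setminus\{0\}$ there is $\lambda\in M_0$ with $\Omega(\lambda,\zeta)>0$.

Away from $Z$, (B1) combines the strict maximum principle, the strengthened Legendre–Clebsch conditions and the inequalities $D^k>0$ of Osmolovskii (2009).

**Theorem 3.1.** *Assume* (H1)–(H3) *and Condition $\mathcal B$. Then quadratic growth holds on every compact subset of $\mathcal Q$. In particular, $\mathcal T$ is a strict bounded strong minimum.*

**Theorem 3.2.** *Assume* (H1)–(H3). *Let $\mathcal Q'$ be an open set that contains the closed graph of $\mathcal T$ and has compact closure in $\mathcal Q$. If quadratic growth holds on $\overline{\mathcal Q'}$, then Condition $\mathcal B$ holds for the problem with $\mathcal Q'$ in place of $\mathcal Q$.*

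Thus quadratic growth on all compact sets is equivalent to Condition $\mathcal B$ on all such $\mathcal Q'$.

**Example 3.1.** On $[-1,1]$ consider

$$\dot x=2(1-\kappa)t+2\kappa u,\qquad u^2-x=0,\qquad x^0=t^2,\quad u^0=t.$$

There is one fold, at $t=0$, and both of its sides have exponent $\kappa$.

(i) Let $-1<\kappa<0$ and $J=x(-1)+x(1)$. Up to a factor, the only multiplier has $\psi=-\operatorname{sgn}(t)|t|^{-\kappa}$ and $\nu=|\kappa||t|^{-1-\kappa}$. Replacing $u=t$ by $u=-t$ lowers $H$ by $4\nu t^2$, and $\mathcal K=\{0\}$. So Condition $\mathcal B$ holds, although no bounded multiplier exists. The same argument applies to every cost with positive partial derivatives at $p^0$, so perturbing the cost does not remove the loss of rank. For $\kappa=0$ one finds instead $\nu=0$ and an atom $\mu=2$.

(ii) Let $\frac12<\kappa<1$ and $x(-1)=1$. Minimize $\int_{-1}^1(u-t)^2dt-c\,(x(1)-1)^2$, with the integral written as an additional state that starts from zero. The multiplier is unique, with $\nu=0$. The cone $\mathcal K$ is the line spanned by $\bar x=t^\kappa$, $\bar u=\frac12t^{\kappa-1}$ for $t>0$, extended by zero for $t<0$. On this element $\Omega$ is a positive multiple of $(8\kappa-4)^{-1}-c$. Hence $\mathcal T$ is a strict bounded strong minimum for $c<(8\kappa-4)^{-1}$ and is not a Pontryagin minimum for $c>(8\kappa-4)^{-1}$. The only bounded critical variation is zero.

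## 4. Proofs

We first prove Proposition 2.1. A lower estimate for the Lagrange function then gives Theorem 3.1. Theorem 2.1 is proved in three steps: approximation of critical elements, construction of variations, and relaxation followed by separation. Theorem 3.2 is obtained by applying the necessary condition to a perturbed problem.

Choose small disjoint intervals $I_\theta=[\theta-\delta,\theta+\delta]$, $\theta\in Z$, that avoid $\Theta\cup\{t_0,t_1\}$. On $I_\theta$, controls near $u^0$ are written in the coordinates (3). When a single fold is discussed, we put $\theta=0$. Along $\mathcal T$,

$$G_\omega=t\,(n_\pm+O(|t|^\eta)),\qquad G_v=0,\qquad a_\omega=b+O(|t|).\tag{8}$$

For a solution of the linearized system, the function $\bar y=\varphi_x\bar x$ satisfies

$$G_\omega\bar\omega=\bar y,\qquad\dot{\bar y}=a_x\bar x+a_\omega\bar\omega .\tag{9}$$

In particular $|\bar y|\le C|t||\bar z|$, so $\bar y/t\in L^2$ and $\bar y(0)=0$.

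Near a compact set of regular points, let $\Pi(t,x,u)$ be the point of $\{g(t,x,\cdot)=0\}$ nearest to $u$. This map is smooth. On the surface $g=0$, $\Pi_u$ is the orthogonal projector onto $\ker g_u$, and $\Pi_x=-g_u^+g_x$, where $g_u^+$ is the pseudoinverse.

**Proof of Proposition 2.1.** On each component of $\Delta\setminus Z$ we have $\nu=\psi f_ug_u^+$, so $\psi$ solves a linear homogeneous equation there. The linear conditions in (5), together with integrability, therefore define a finite-dimensional space. The remaining conditions define a closed convex cone in it.

At a fold, $\psi f_\omega=\nu G_\omega$. By (8) and the integrability of $\nu$, we get $\psi(0\pm)f_\omega(0)=0$. Subtracting these two equalities gives (a).

Put $N(t)=\int_0^t\nu$. The adjoint equation gives $\psi(t)=\psi(0\pm)-N(t)\varphi_x(0)+O(|t|)$, whence

$$t\nu\,(n_\pm+O(|t|^\eta))+Nb=O(|t|).$$

On a free side the two rows are uniformly independent, so $\nu=O(1)$. On a side with exponent $\kappa$,

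$$\dot N=-\kappa\,(1+O(|t|^\eta))\,N/t+O(1).$$

The homogeneous equation has a solution $Y\asymp|t|^{-\kappa}$. If $\kappa>-1$, variation of constants from $0$ gives $N=CY+O(|t|)$, and $N(0)=0$ forces $C=0$ when $\kappa\ge0$. If $\kappa\le-1$, variation of constants from the end of the interval gives $N=O(|t|)$ for $\kappa<-1$ and $N=O(|t\log|t||)$ for $\kappa=-1$. Substituting into the equation proves (b).

Take a direction $e=(e_z,e_v)$ with $q(e_z)\ne0$. The line $\omega^0(t)+se$ meets $G=0$ again at $s=-G_\omega e/q(e_z)=O(|t|)$. If $s\neq0$, the maximum condition and Taylor's formula give

$$2\nu q(e_z)-\psi f_{\omega\omega}(e,e)\ge-C_e|\psi||t|.\tag{10}$$

The case $s=0$ follows by perturbing $e$. Taking $q(e_z)>0$, and also $q(e_z)<0$ if this is possible, we obtain (c).

Suppose that (d) fails along $t_j\to0$ and unit vectors $e_j$. If $\nu(t_j)$ has a bounded subsequence, a limit of the forms $-\bar H_{\omega\omega}(t_j)$ is nonnegative on the dense set $q(e_z)\ne0$ by (10), which is a contradiction. Otherwise $q$ is positive definite and $\nu(t_j)\to+\infty$, so the $z$-component of $e_j$ tends to zero. This contradicts the inequality $\psi f_{vv}\le0$, which follows from the maximum condition because $G$ does not depend on $v$. ∎

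The two sides of a fold are related as follows.

**Lemma 4.1.** *If $b=0$, then $q(\dot z_-)=q(\dot z_+)$. If one side has an exponent greater than $\frac12$, then $\nu$ is bounded near the fold for every $\lambda\in\Lambda$, and there is a vector $e$ with $be=1$ and $n_\pm e>-1$.*

*Proof.* In both cases the $v$-component of $b$ vanishes. The function $\varphi(t,x^0(t))=q(\dot z_\pm)t^2+o(t^2)$ has derivative $a$. Expanding $a$ at the fold, we see that

$$2q(\dot z_\pm)-b_z\dot z_\pm=a_t+a_xf$$

has the same value on both sides. This proves the first claim.

Let $\kappa_+>\frac12$; the other case is symmetric. If the left side is free, choose $e$ with $be=1$ and $n_-e=0$. Otherwise $\kappa_-\dot z_-=\kappa_+\dot z_+$, and the identity above becomes $\kappa_-^{-2}-\kappa_-^{-1}=\kappa_+^{-2}-\kappa_+^{-1}$. Hence $\kappa_-^{-1}$ equals $\kappa_+^{-1}$ or $1-\kappa_+^{-1}$, and so exceeds $-1$. Any $e$ with $be=1$ will then do. In either case Proposition 2.1(b) shows that $\nu$ is bounded. ∎

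**Expansion of the Lagrange function.** Call a pair *reduced* if, for almost every $t$, either $g(t,x,u)=0$, or $t\in I_\theta$ and $u=\Phi(t,x,\omega,0)$. In the first case we put $G=0$. For a reduced pair and $\lambda\in\Lambda$ let

$$\mathcal L=l(p)-l(p^0)+\int_\Delta\big(\psi(\dot x-f(t,x,u))+\nu G\big)dt .$$

Write $\delta x=x-x^0$, and similarly for the other variables. Integration by parts gives

$$\mathcal L=\tfrac12\langle l_{pp}\delta p,\delta p\rangle+o(|\delta p|^2)+\int_\Delta E\,dt+\sum_\theta\mu_\theta\varphi_x\delta x(\theta),\tag{11}$$

where $E=\psi(\dot x^0-f(t,x,u))-\dot\psi\,\delta x+\nu G$.

If $u$ is close to $u^0(t)$, then

$$E=-\tfrac12\langle\bar H_{ww}\delta w,\delta w\rangle+O(|\delta w|^3+|\nu||\delta x|^3).\tag{12}$$

On $I_\theta$ this is understood with $\delta w=(\delta x,\delta\omega)$. No term $|\nu||\delta\omega|^3$ occurs, because $G$ is quadratic in $\omega$.

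Next let $t$ be close to $t^k$, and let $u$ be close to the limit $u^{k\pm}$ from the *opposite* side of $t^k$. With $\chi=\operatorname{sgn}(t^k-t)$ and $\delta w=(\delta x,u-u^{k\pm})$,

$$E=D^k|t-t^k|+\chi[\dot\psi]^k\delta x-\tfrac12\langle\bar H^{k\pm}_{ww}\delta w,\delta w\rangle+O\big(|\delta w|^3+|t-t^k||\delta w|+|t-t^k|^2\big).\tag{13}$$

To obtain (13), use $g=0$ to replace $H$ by $\bar H$ with multiplier $\nu(t^k\pm)$, and expand at $(x^0(t),u^{k\pm})$. The difference of the two functions $\bar H(t,x^0(t),u^{k\pm},\psi(t),\nu(t^k\pm))$ vanishes at $t^k$ by the maximum condition. Both of its one-sided derivatives there equal $D^k$.

The maximum condition also gives $D^k\ge0$, and $-\bar H_{uu}\ge0$ on $\ker g_u$ at regular points of the closed graph.

**The extended system.** We shall twice adjoin a state $x_\gamma$ with $\dot x_\gamma=\Gamma(t,u)$ and $x_\gamma^0=0$. Then $\gamma$ becomes a smooth function of the endpoints. The function $\Gamma$ is Lipschitz. It equals $|u-u^0(t)|^2$ in the region of (12), and $|u-u^{k\pm}|^2+|t-t^k|$ in the region of (13). These properties suffice for all the proofs in this section, which therefore apply to the extended system.

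The new adjoint variable is a constant $c$. It replaces $H$ by $H+c\Gamma$ and $D^k$ by $D^k-c$. If $l$ is replaced by $l-c\gamma$, then $\Omega$ is replaced by

$$\Omega-2c\bar\gamma,\qquad\bar\gamma(\zeta)=|\bar x(t_0)|^2+\|\bar u\|_2^2+\tfrac12|\bar\xi|^2 .\tag{14}$$

**The lower estimate.** By (H2), the maximum condition extends to the one-sided limits at the points of $\Theta\cup Z$. Consider pairs with graphs in a fixed compact set such that $\|\delta x\|_\infty+\|g\|_\infty\to0$. By compactness,

$$\psi(\dot x^0-f(t,x,u))\ge-o(1)\quad\text{uniformly in }t.\tag{15}$$

**Lemma 4.2.** *Consider a sequence of reduced pairs with graphs in a compact subset of $\mathcal Q$, such that $\|\delta x\|_\infty\to0$, $0<\gamma\to0$ and $\sigma=o(\gamma)$. Then there are a subsequence and an element $\zeta\in\mathcal K$ such that*

$$\liminf\mathcal L/\gamma\ge\tfrac12\Omega(\lambda,\zeta)\quad\text{for all }\lambda\in\Lambda .$$

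*Proof.* We omit the index of the sequence and put $\varepsilon^2=\gamma$. For a small $\rho>0$, split $\Delta$ into

- the set $\Delta^0$ where $|u-u^0|\le\rho$;
- the sets $\Delta^k$ where $|t-t^k|\le\rho$ and $u$ is within $\rho$ of the limit from the opposite side of $t^k$;
- the remainder $\Delta^*$.

The definition of $\gamma$ gives $|\Delta^k|=O(\varepsilon)$ and $|\Delta^*|=O(\varepsilon^2)$.

*The limit element.* Let $\chi^k$ equal $\operatorname{sgn}(t^k-t)$ on $\Delta^k$ and zero elsewhere, and put $X^k(t)=\int_{t_0}^t\chi^k$. Gronwall's inequality gives $\|\delta x\|_\infty=O(\varepsilon)$. Moreover,

$$\delta\dot x=f_x\delta x+f_u\,\delta u\,1_{\Delta^0}+\sum_k[\dot x^0]^k\chi^k+o(\varepsilon)\quad\text{in }L^1 .$$

Pass to a subsequence along which $\delta u1_{\Delta^0}/\varepsilon\rightharpoonup\bar u$ in $L^2$, $X^k(t_1)/\varepsilon\to\bar\xi_k$, and $(\delta x-\sum[\dot x^0]^kX^k)/\varepsilon$ converges uniformly. Then $\delta x/\varepsilon$ converges boundedly, and uniformly away from $\Theta$, to a function $\bar x$. These limits do not depend on $\rho$. On $\Delta^0$ we have $g_w\delta w=O(|\delta w|^2+\sigma)$. Together with the endpoint terms in $\sigma$, this shows that $\zeta=(\bar\xi,\bar x,\bar u)\in\mathcal K$.

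*The set $\Delta^0$.* Fix $\varepsilon'>0$. Add to the quadratic form in (12) the expression $\varepsilon'|\delta w|^2+C|g_w\delta w|^2$, with $G$ in place of $g$ on $I_\theta$. For $C$ large, the result is convex in the control. This follows from Proposition 2.1(d) near the folds, and from the Legendre condition and compactness elsewhere. The integral of the added expression is at most $(C'\varepsilon'+C_{\varepsilon'}\rho^2+o(1))\varepsilon^2$.

The mixed state-control coefficients are bounded, since $G_{x\omega}=0$. The state-state coefficients are integrable. Weak lower semicontinuity now yields the integral term of $\frac12\Omega$, up to an error that vanishes when first $\rho\to0$ and then $\varepsilon'\to0$.

*The sets $\Delta^k$.* Here $u-u^{k\pm}$ lies within $O(|\delta x|+|t-t^k|+|\delta w|^2)$ of $\ker g_u^{k\pm}$. By the Legendre condition, the integral of the last two terms in (13) is at least $-(C\rho+o(1))\varepsilon^2$. Also,

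$$\int_{\Delta^k}|t-t^k|\,dt\ge\tfrac12X^k(t_1)^2,\qquad\int\chi^k\delta x\,dt=\varepsilon^2\bar\xi_k\bar x^k_{\rm av}+o(\varepsilon^2).\tag{16}$$

The second relation uses $\int\chi^kX^k\,dt=\frac12X^k(t_1)^2$. This gives the terms of $\frac12\Omega$ at $t^k$.

*The set $\Delta^*$.* By (15), $\int_{\Delta^*}E\ge-o(\varepsilon^2)$, except possibly for the term $\nu\varphi_x\delta x$ near a fold at which $\nu$ is unbounded. At such a fold $q$ is positive definite and $-C\le\nu\le C/|t|$.

Put $y(t)=\varphi(t,x(t))$ and $y^0(t)=\varphi(t,x^0(t))$. On $\Delta^0$ we have $y\ge-C\sigma$. Since $|\Delta^*|=O(\varepsilon^2)$, it follows that $y\ge-C\varepsilon^2$ on all of $I_\theta$. Therefore

$$\varphi_x\delta x\ge-C\min\{t^2+\varepsilon^2,\varepsilon\}\ge-C|t|\sqrt\varepsilon-C\varepsilon^2,$$

and $\int_{\Delta^*}\nu\varphi_x\delta x\,dt\ge-o(\varepsilon^2)$ as well.

*Atoms.* Let $\mu=\mu_\theta>0$. Then $q$ is positive definite, $b=0$, and $\nu$ is bounded. Fix $s>0$; the case $s<0$ is symmetric. Choose $t'=\varepsilon s+O(\varepsilon^2)$ with $y(t')\ge-C\sigma$. Remove $T=[0,t']$ from $\Delta^0$ and $\Delta^*$, which does not affect the preceding estimates. Integrating $\dot y-\dot y^0$ over $T$, we get

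$$\mu y(0)+\int_TE\,dt\ge-\mu q(\dot z_+)s^2\varepsilon^2+\int_T(E-\mu\,\delta a)\,dt-o(\varepsilon^2),$$

where $\delta a$ is the increment of $\varphi_t+\varphi_xf$. Recall that $\psi(0-)=\psi(0+)+\mu\varphi_x$. On $T\cap\Delta^*$ the integrand is at least $-o(1)$, by the maximum condition for $\psi(0-)$.

On $T\cap\Delta^0$ we have $q(z)=y+O(\sigma)=o(\varepsilon)$, because $\bar y(0)=0$. So the integrals of $|\delta z|^2$ and $|\delta x|^2$ over this set are $o(\varepsilon^2)$. Since $a_\omega=O(\varepsilon)$ on $T$, the integrand equals

$$-\mu a_x\delta x-\tfrac12\psi(0-)f_{vv}(0)(\delta v,\delta v)+O(\rho|\delta w|^2),$$

up to terms whose integral is $o(\varepsilon^2)$. The second term is nonnegative. Thus, up to $O(\rho)$,

$$\liminf\varepsilon^{-2}\Big(\mu y(0)+\int_TE\,dt\Big)\ge-\mu\big(q(\dot z_+)s^2+s\,a_x\bar x(0)\big).$$

By Lemma 4.1 the same bound holds for $s<0$. Its supremum over $s\ne0$ is $\mu(a_x\bar x(0))^2/(4q(\dot z_+))$. Finally, $\varphi_x\delta x(0)=y(0)-\frac12\langle\varphi_{xx}\delta x(0),\delta x(0)\rangle+o(\varepsilon^2)$. Adding all contributions in (11) proves the lemma. ∎

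**Proof of Theorem 3.1.** Suppose that growth fails on $\mathcal C$. Then there are pairs with graphs in $\mathcal C$ such that $\|\delta x\|_\infty\to0$, $\gamma>0$ and $\sigma=o(\gamma)$. We may take them to be reduced. Indeed, setting $\hat g=0$ near the folds and applying $\Pi$ elsewhere changes $u$, $\gamma$ and $\sigma$ by $O(\sigma)$.

Shrink $\mathcal Q$ to a relatively compact neighbourhood of $\mathcal C$ and of the closed graph. Let $\lambda^0$ and $c$ be given by (B1) for its closure. Together they define a multiplier of the extended system. For this multiplier, (15) gives

$$c\int\Gamma\,dt\le\int\psi(\dot x^0-f(t,x,u))\,dt+o(1)=-\int\psi\,\delta\dot x\,dt+o(1)\to0 .$$

Hence $\gamma\to0$, and Lemma 4.2 applies. Since $\mathcal L\le C\sigma$, we obtain $\Omega(\lambda,\zeta)\le0$ for all $\lambda\in M_0$. By (B2), $\zeta=0$.

Now apply Lemma 4.2 to the extended system and $(\lambda^0,c)$. It gives $\liminf(\mathcal L-c\gamma)/\gamma\ge0$, which contradicts $\mathcal L\le C\sigma=o(\gamma)$.

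Finally, a nearby admissible trajectory with graph in $\mathcal C$ and $J(p)\le J(p^0)$ has $\sigma=0$. It therefore has $\gamma=0$ and coincides with $\mathcal T$. ∎

**Approximation of critical elements.** Choose finitely many $\lambda_i\in\Lambda$ that span the linear hull of $\Lambda$, and put $W=1+\sum|\nu_i|$ on the intervals $I_\theta$. Let $\mathcal K_W$ consist of those $\zeta\in\mathcal K$ for which the norm

$$|\bar\xi|+\|\bar x\|_\infty+\|\bar u\|_2+\sum_\theta\|W^{1/2}\bar z\|_{L^2(I_\theta)}$$

is finite. The function $\Omega$ is continuous on $M_0\times\mathcal K_W$. If $\zeta\in\mathcal K\setminus\mathcal K_W$, then $\Omega(\lambda_i,\zeta)=+\infty$ for some $i$.

Call a solution of the linearized system *tame* if

- its control is continuous off a finite set, and bounded away from the folds and on free sides;
- on each side that has an exponent, $\bar\omega(t)$ is a multiple of $\hat z=(\dot z_\pm,0)$ near the fold.

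On a side of the second kind, (8) and (9) give $\dot{\bar y}=(\kappa+O(|t|^\eta))\bar y/t+O(1)$. If $\kappa\le\frac12$, the condition $\bar y/t\in L^2$ excludes the homogeneous solution, so $\bar y=O(|t|)$ and $\bar\omega$ is bounded. If $\kappa>\frac12$, then for some $\kappa'\in(\frac12,1)$,

$$|\bar y|\le C|t|^{\kappa'},\qquad|\bar\omega|\le C|t|^{\kappa'-1}.\tag{17}$$

**Lemma 4.3.** *Tame elements are dense in $\mathcal K_W$.*

*Proof.* Cut $\Delta$ at the points of $\Theta$ and $Z$, and at the points $\theta\pm\delta'$ with $\delta'$ small. Let $\mathcal X$ be the product of the space of $\bar\xi$ and the spaces of solutions of $\dot{\bar x}=f_w\bar w$, $g_w\bar w=0$ on the separate pieces, with the above norm.

The cone $\mathcal K_W$ is defined in $\mathcal X$ by the values of finitely many continuous linear functionals. Their joint map has a right inverse, on its range, with values in any given dense subspace. Approximations from that subspace can thus be corrected so as to preserve all these values (this is the density lemma of Dmitruk, 2008). It is therefore enough to prove density on each piece.

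On a regular piece, approximate the component of $\bar u$ in $\ker g_u$ by continuous functions and solve the linear equation. It remains to consider a piece $(0,\delta']$ adjacent to a fold; a left piece is treated in the same way.

Suppose that the side is free. Choose bounded continuous vectors $e_1,e_2$ with $G_\omega e_1=t$, $a_\omega e_2=1$ and $a_\omega e_1=G_\omega e_2=0$. By (9), the solutions are described by

$$\bar\omega=(\bar y/t)\,e_1+(\dot{\bar y}-a_x\bar x)\,e_2+\vartheta,\qquad\vartheta\in\ker G_\omega\cap\ker a_\omega .$$

The free data are $\bar x(0)\in\ker\varphi_x$ and $\dot{\bar y},\vartheta\in L^2$, with $\bar y(0)=0$. Approximate $\dot{\bar y}$ and $\vartheta$ by bounded continuous data, and use Hardy's inequality $\|\bar y/t\|_2\le2\|\dot{\bar y}\|_2$. Here $W$ is bounded.

Suppose that the side has exponent $\kappa$. Write $\bar\omega=\vartheta+\bar y\,\hat z/(G_\omega\hat z)$, where $G_\omega\vartheta=0$. Then

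$$\dot{\bar y}=\frac{\kappa+O(t^\eta)}t\,\bar y+a_x\bar x+a_\omega\vartheta,\qquad|a_\omega\vartheta|\le C(t^\eta|\vartheta_z|+t|\vartheta_v|).\tag{18}$$

We claim that every such $\vartheta$ occurs in a solution of norm at most $C\|\vartheta\|$, where $\|\vartheta\|=\|W^{1/2}\vartheta_z\|_2+\|\vartheta_v\|_2$. Given the claim, we can subtract a small solution and so replace $\vartheta$ by a continuous function that vanishes near $0$. This proves density.

Let $Y\asymp t^\kappa$ solve the homogeneous equation in (18), and first regard $\bar x$ as a given continuous function.

If $\kappa\le\frac12$, take $\bar y=Y\int_0^tY^{-1}(a_x\bar x+a_\omega\vartheta)$. By Proposition 2.1(b), $c\,t^{-m}\le W\le Ct^{-m-\eta}$ for some $m\in[0,1)$. The Cauchy–Schwarz inequality gives

$$|\bar y|/t\le C\|\bar x\|_\infty+C\|\vartheta\|\,(1+t^{\eta+(m-1)/2}).$$

If $\kappa>\frac12$, then $W$ is bounded. Take $\bar y=-Y\int_t^{\delta'}Y^{-1}(a_x\bar x+a_\omega\vartheta)$. By Hardy's inequality, the operator $h\mapsto t^{\kappa-1}\int_t^{\delta'}s^{-\kappa}h(s)\,ds$ has norm at most $(\kappa-\frac12)^{-1}$ in $L^2$.

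In both cases $\bar y(0)=0$ and $\|W^{1/2}\bar y/t\|_2\le C(\|\bar x\|_\infty+\|\vartheta\|)$. For small $\delta'$, the map $\bar x\mapsto\int_0^t(f_x\bar x+f_\omega\bar\omega)$ is therefore a contraction in $C[0,\delta']$. At its fixed point, $\varphi_x\bar x$ and $\bar y$ have the same derivative and both vanish at $0$. So the linearized constraint holds, and the claim follows. ∎

**Construction of variations.** The next lemma realizes a tame element up to residuals of order $\varepsilon^2$. When $\bar u$ is unbounded, the main point is to obtain an upper bound for $G/\varepsilon^2$.

**Lemma 4.4.** *For a tame $\zeta\in\mathcal K$ there are reduced pairs $(x_\varepsilon,u_\varepsilon)$ with $p_\varepsilon=p^0+\varepsilon\bar p$ that have the following properties as $\varepsilon\to0$.*

(a) *$x_\varepsilon\to x^0$ uniformly. Also $u_\varepsilon\to u^0$ uniformly, except on intervals of length $O(\varepsilon)$ adjacent to the points $t^k$, where $u_\varepsilon=u^{k\pm}+O(\varepsilon)$.*

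(b) *The functions $d_\varepsilon=\varepsilon^{-2}(\dot x_\varepsilon-f(t,x_\varepsilon,u_\varepsilon))$ are bounded in $L^1$ and converge in $L^1$ away from $\Theta$.*

(c) *On $I_\theta$, the functions $h_\varepsilon=\varepsilon^{-2}G(t,x_\varepsilon,\omega_\varepsilon)$ converge in $L^1(W\,dt)$ to a function $h$ that is bounded above and continuous off a finite set. For each continuous $\hat h\ge h$, we have $h_\varepsilon\le\hat h+o(1)$ uniformly. If $b=0$, then $h$ is continuous at $\theta$.*

(d) *For every $\lambda\in\Lambda$, $\ \lim\varepsilon^{-2}\mathcal L+\sum_{\theta:\,b=0}\mu_\theta h(\theta)=\frac12\Omega(\lambda,\zeta)$.*

*Proof.* Let $\Delta^k$ be the interval between $t^k-\varepsilon\bar\xi_k$ and $t^k$, and define $\chi^k$ and $X^k$ as before. Put

$$x_\varepsilon=x^0+\varepsilon\bar x+\sum_k[\dot x^0]^k\big(X^k-\varepsilon\bar\xi_k1_{t>t^k}\big),$$

which is a continuous function. Set $u_\varepsilon=\Pi(t,x_\varepsilon,u^{k\pm})$ on $\Delta^k$, using the limit from the opposite side. Set $\omega_\varepsilon=\omega^0+\varepsilon\bar\omega$ on $I_\theta$, and $u_\varepsilon=\Pi(t,x_\varepsilon,u^0+\varepsilon\bar u)$ elsewhere.

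Suppose first that no exponent exceeds $\frac12$, so that $\bar u$ is bounded. Taylor's formula gives (a) and (b), and shows that $h_\varepsilon$ converges uniformly to $h=q(\bar z)-\frac12\langle\varphi_{xx}\bar x,\bar x\rangle$.

If $b=0$, then (9) gives $\bar y/t\to a_x\bar x(0)$. Tameness and Lemma 4.1 show that $q(\bar z)\to(a_x\bar x(0))^2/(4q(\dot z_+))$ from both sides. This proves (c). Assertion (d) follows from (11)–(13) and (16), in which the inequality is now an equality, together with $\bar y(0)=0$.

Now let a fold have an exponent greater than $\frac12$. Then (17) holds on both sides. We modify the construction inside $I_\theta=[-\delta,\delta]$. Fix $m\in(2-2\kappa',1)$, and choose $\tau=\tau(\varepsilon)\to0$ such that

$$\tau^{\kappa'+m}=o(\varepsilon),\qquad\varepsilon=o(\tau^{1+m/2}).\tag{19}$$

This is possible because $\kappa'+m>1+m/2$.

Let $\bar\omega_\tau$ be obtained from $\bar\omega$ by replacing it with its mean value on $(-\tau,\tau)$, and put

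$$\bar x_\tau=\bar x+f_\omega(0)\int_{-\delta}^t(\bar\omega_\tau-\bar\omega).$$

Nothing changes outside $(-\tau,\tau)$. The pair $\varepsilon(\bar x_\tau,\bar\omega_\tau)$ violates the linearized equation by $O(\varepsilon\tau^{1+\kappa'})=o(\varepsilon^2)$ in $L^1$. It violates the linearized constraint only on $(-\tau,\tau)$, by $O(\varepsilon\tau^{\kappa'})=o(\varepsilon^2\tau^{-m})$.

Take $e$ from Lemma 4.1, let $B(t)=\max(|t|,\tau)^{-m}$, and redefine the variation on $I_\theta$ by

$$\delta x=\varepsilon\bar x_\tau+\varepsilon^2(B-\delta^{-m})f_\omega(0)e,\qquad\delta\omega=\varepsilon\bar\omega_\tau+\varepsilon^2\dot B\,e .$$

By (19), both tend to zero uniformly, and

$$\varepsilon^{-2}|\delta w|^2\le C\max(|t|,\tau)^{2\kappa'-2}+o(1)B .\tag{20}$$

The linear contribution of the added terms to $d_\varepsilon$ is $O(B+|t\dot B|)=O(|t|^{-m})$. Their linear contribution to $h_\varepsilon$ is

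$$-(1+O(|t|))(B-\delta^{-m})-m\,(n_\pm e+O(|t|^\eta))\,B\,1_{|t|>\tau}\le-\tfrac12(1-m)B+C .$$

Since $2\kappa'-2>-m$, these estimates give, for small $\varepsilon$,

$$h_\varepsilon\le-\tfrac14(1-m)B+C,\qquad|h_\varepsilon|\le C|t|^{-m}.$$

Away from $0$, both $h_\varepsilon$ and $d_\varepsilon$ converge uniformly. Near $0$, $h_\varepsilon$ lies below any prescribed constant. As $W$ is bounded here, dominated convergence gives (b) and (c). By (20), $\delta w/\varepsilon\to\bar w$ in $L^2(I_\theta)$. Since $\nu$ is bounded and $\mu_\theta=0$, the limit in (d) is unchanged. ∎

**Relaxation and separation.** Theorem 2.1 is an immediate consequence of the following lemma.

**Lemma 4.5.** *Suppose that no sequence of trajectories with $F_i(p)<0$ $(i\in I_F)$ and $K(p)=0$ converges to $\mathcal T$ in the Pontryagin sense. Then Condition $\mathcal A$ holds.*

*Proof.* By Lemma 4.3 and the compactness of $M_0$, it suffices to find a suitable multiplier for each tame $\zeta\in\mathcal K$. Take the pairs given by Lemma 4.4, and fix a continuous function $\hat h\ge h$ on $I=\bigcup I_\theta$.

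(i) *The relaxed system.* On $I_\theta$, diagonalize $q$ so that it contains the term $z_1^2$ and, if $q$ is indefinite, the term $-z_2^2$. Let $s=0$ in the definite case and $s>0$ in the indefinite case. For a point $(t,x,\omega)$ with $G<s$, put

$$r_1=(z_1^2+s-G)^{1/2},\qquad r_2=(z_2^2+s)^{1/2}.$$

Replace $z_1$ by $\pm r_1$ with weights $\frac12(1\pm z_1/r_1)$. In the indefinite case, do the same independently with $z_2$ and $r_2$. The resulting two or four controls satisfy $G=0$ exactly. Their mean is $\omega$, and their variance is $2s-G$.

The corresponding mean velocity $\tilde f$ is smooth and even in each $r_i$. By the theorem of Whitney (1943), it is a smooth function of the $r_i^2$ and the other variables, and so extends smoothly beyond the region $G<s$. It equals $f$ when $r_i^2=z_i^2$. Hence

$$\tilde f=f+(s-G)R_1+sR_2\tag{21}$$

with smooth $R_1$ and $R_2$. Off $I$, we put $\omega=u$, understand both $f$ and $\tilde f$ as $f(t,x,\Pi(t,x,\omega))$, and set $R_1=R_2=0$.

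(ii) *Second order corrections.* A correction $\pi$ consists of

- a vector $\tilde x_0$;
- a bounded measurable function $\tilde\omega$ that is continuous on $I$;
- a continuous function $\tilde s$ on $I$, which is zero in the definite case and positive in the indefinite case;
- finitely many feedbacks $u_i(t,x)=\Pi(t,x,u_i)$, each defined near a regular point $(t_i',x^0(t_i'),u_i)$ with $t_i'\notin\Theta\cup Z$, and continuous weights $\tilde c_i\ge0$ supported near $t_i'$.

Corrections form a convex cone, with lists of feedbacks added by concatenation. Solve

$$\dot x=\tilde f+\varepsilon^2\sum_i\tilde c_i\big(f(t,x,u_i(t,x))-\tilde f\big),\qquad x(t_0)=x_\varepsilon(t_0)+\varepsilon^2\tilde x_0,\tag{22}$$

where $\tilde f$ is evaluated at $\omega=\omega_\varepsilon+\varepsilon^2\tilde\omega$ and $s=\varepsilon^2\tilde s$.

Along a sequence $\varepsilon\to0$, the measures $d_\varepsilon\,dt$ converge weakly to a measure $\mathfrak d$ whose singular part is carried by $\Theta$. By (21), Lemma 4.4 and Gronwall's inequality, $(x-x_\varepsilon)/\varepsilon^2$ converges boundedly, and uniformly away from $\Theta$, to the solution of

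$$dX=\Big(f_xX+f_\omega\tilde\omega+(\tilde s-h-G_xX-G_\omega\tilde\omega)R_1+\tilde sR_2+\sum\tilde c_i\,\delta_if\Big)dt-d\mathfrak d\tag{23}$$

with $X(t_0)=\tilde x_0$. Here $\delta_if=f(t,x^0,u_i(t,x^0))-\dot x^0$. The convergence is uniform over the convex hull of finitely many corrections, and $X$ is affine in $\pi$.

(iii) *An incompatible system.* Put $X_p=(X(t_0),X(t_1))$ and $\tilde K(\pi)=K'X_p+\frac12K''(\bar p,\bar p)$. Consider the inequalities

$$\begin{aligned}
&F_i'X_p+\tfrac12F_i''(\bar p,\bar p)<0\quad\text{for those }i\in I_F\text{ with }F_i'\bar p=0,\\
&P:=\hat h+G_xX+G_\omega\tilde\omega-\tilde s<0\quad\text{on }I.
\end{aligned}\tag{24}$$

We claim that $0$ is not an interior point of the image under $\tilde K$ of their solution set. Suppose that it is. Then there is an affine family $\pi(y)$ of solutions, defined on a simplex around $0$, with $\tilde K(\pi(y))=y$.

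For small $\varepsilon$ and all $y$, the solution of (22) satisfies $F_i<0$ for $i\in I_F$. By Lemma 4.4(c) it also satisfies $G\le s-c\varepsilon^2$ on $I$, for some $c>0$. Moreover, $K/\varepsilon^2$ is uniformly close to $y$.

Fix such an $\varepsilon$. In a tube around each of these solutions, the right side of (22) is a convex combination of finitely many velocities $f(t,x,u_j(t,x,y))$. The feedbacks $u_j$ satisfy $g=0$ and are Lipschitz in $(x,y)$. Freeze the weights along the solution. On each cell of a fine partition of $\Delta$, use the feedbacks in turn, for times equal to the integrals of their weights.

This is the usual approximation of sliding modes (Gamkrelidze, 1978). It produces trajectories of (2) that depend continuously on $y$ and converge to the solutions of (22), uniformly in $t$ and $y$, as the partition is refined. By Brouwer's theorem, one of them has $K=0$, and it still has $F_i<0$.

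The graphs of these trajectories lie in one compact subset of $\mathcal Q$. As $\varepsilon\to0$, the variance $2s-G$ and the weights $\varepsilon^2\tilde c_i$ tend to zero. For sufficiently fine partitions, the controls therefore tend to $u^0$ in $L^1$. This contradicts the hypothesis and proves the claim.

(iv) *The multipliers.* By the claim, either (24) is incompatible, or it becomes so after adding an inequality $\beta'\tilde K<0$ with some $\beta'\ne0$. Separation gives multipliers $\alpha_i\ge0$ for the first line of (24), a row $\beta$, and a measure $\mathfrak m\ge0$ on $I$, not all zero, such that

$$l_pX_p+\tfrac12\langle l_{pp}\bar p,\bar p\rangle+\int_IP\,d\mathfrak m\ge0\quad\text{for all }\pi .\tag{25}$$

The other $\alpha_i$ are set to zero, so $l_p\bar p=0$. Define $\psi$ and a measure $\mathfrak n$ on $I$ by

$$d\psi=-\psi f_x\,dt+G_x\,d\mathfrak n,\qquad d\mathfrak n=d\mathfrak m+\psi R_1\,dt,\qquad\psi(t_1)=-l_{x_1}.$$

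Integrating $d(\psi X)$ and using (23), we rewrite (25) as

$$\begin{aligned}
&(l_{x_0}-\psi(t_0))\tilde x_0+\int_IG_\omega\tilde\omega\,d\mathfrak n-\int\psi f_\omega\tilde\omega\,dt-\int_I\tilde s\,(d\mathfrak n+\psi R_2\,dt)-\sum_i\int\tilde c_i\,\psi\,\delta_if\,dt\\
&\qquad+\tfrac12\langle l_{pp}\bar p,\bar p\rangle+\int\psi\,d\mathfrak d+\int_I\hat h\,d\mathfrak m+\int_Ih\,\psi R_1\,dt\ \ge\ 0 .
\end{aligned}\tag{26}$$

The first line is linear in $\pi$ and the second is constant, so each line is nonnegative. We now vary the parts of $\pi$ separately.

- Varying $\tilde x_0$ gives the remaining transversality condition.
- Varying $\tilde\omega$ on $I$ gives $G_\omega\,d\mathfrak n=\psi f_\omega\,dt$. Since $G_\omega\ne0$ off $Z$, we have $d\mathfrak n=\nu\,dt+\sum\mu_\theta\delta_\theta$ with $\nu\in L^1$ and $\mu_\theta\ge0$.
- Varying $\tilde\omega$ off $I$ gives $\psi f_u\Pi_u=0$. With $\nu=\psi f_ug_u^+$, the formulas for $\Pi_u$ and $\Pi_x$ yield $\bar H_u=0$ and $\dot\psi=-\bar H_x$.
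- Varying $\tilde s$ gives $\mu_\theta\le0$, and hence $\mu_\theta=0$, at indefinite folds.
- Varying the feedbacks and their weights gives the maximum condition.

We have obtained $\lambda\in\Lambda$. It is nonzero, because $\psi=0$ and $\mathfrak n=0$ imply $\mathfrak m=0$. Normalize it so that $\lambda\in M_0$. By Lemma 4.4(d), the nonnegativity of the second line of (26) reads

$$\tfrac12\Omega(\lambda,\zeta)+\int_I(\hat h-h)(\nu-\psi R_1)\,dt+\sum_{\theta:\,b=0}\mu_\theta\big(\hat h(\theta)-h(\theta)\big)\ge0 .$$

Let $\hat h$ decrease to the upper semicontinuous envelope of $h$. Since $|\nu|+|\psi|\le CW$ on $M_0$, the last two terms tend to zero uniformly in $\lambda\in M_0$. A limit point of the corresponding multipliers therefore satisfies $\Omega(\lambda,\zeta)\ge0$. The case $\zeta=0$ shows that $M_0\neq\emptyset$. ∎

**Proof of Theorem 3.2.** We work in $\mathcal Q'$ with the extended system. For each fold, adjoin also a constant state $\varsigma_\theta$ with reference value $0$. Near that fold, replace $g$ by

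$$A^{-1}(G-\phi_\theta\varsigma_\theta,\hat g).$$

Here $\phi_\theta$ is a smooth cutoff function with values in $[0,1]$, equal to $1$ near the fold. Along $\mathcal T$ we take it to be nonincreasing in $|t-\theta|$ and to vanish for $|t-\theta|\ge\delta'$, where $\delta'$ is small. Assumptions (H1)–(H3) are preserved.

Put $\hat K=(K,\varsigma)$. Trajectories of the new system violate the original mixed constraint by $O(|\varsigma|)$. By quadratic growth, for a small $c>0$ none of them that is close to $\mathcal T$ satisfies

$$F_i-c\gamma<0\quad(i\in I_F),\qquad\pm\hat K_j-c\gamma<0\quad\text{for all }j.$$

Apply Lemma 4.5 to these inequalities. Every $\zeta\in\mathcal K$, extended by zero, is critical for them. We obtain a nonzero multiplier. Let $S\ge0$ be the sum of its coefficients for the displayed inequalities. Its restriction $\lambda$ to the original system belongs to $\Lambda$ and satisfies the maximum condition for $H+cS\,\Gamma$. By (14),

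$$\Omega(\lambda,\zeta)\ge2cS\,\bar\gamma(\zeta).$$

Both (B1) and (B2) follow once we show that $S>0$.

Suppose that $S=0$. Then all adjoint variables vanish at both endpoints. The adjoint equation for $\varsigma_\theta$ gives $\mu_\theta+\int\phi_\theta\nu\,dt=0$. Before the first fold $\theta$, we have $\psi=0$ and $\nu=0$. Just after it, $|\psi(t)|\le C(\mu_\theta+\int_\theta^t|\nu|)$. Let $\nu^-=\max(-\nu,0)$. By Proposition 2.1(c) and the monotonicity of $\phi_\theta$,

$$\mu_\theta+\int\phi_\theta|\nu|\,dt=2\int\phi_\theta\,\nu^-dt\le C\int\phi_\theta|\psi|\,dt\le C\delta'\Big(\mu_\theta+\int\phi_\theta|\nu|\,dt\Big).$$

The constant depends neither on $\lambda$ nor on $\delta'$. For small $\delta'$, it follows that $\mu_\theta=0$ and that $\psi$ vanishes near $\theta$, and hence up to the next fold. By induction the whole multiplier vanishes, which is a contradiction. ∎

## References

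AGRACHEV, A.A. and MOTTA, M. (2026) Second order optimality conditions for piecewise regular extremals in optimal control. arXiv:2607.10434.

BECERRIL, J. and CORTEZ, K. (2026) Nondegeneracy conditions for control problems with nonregular mixed constraints. arXiv:2608.13834.

BECERRIL, J. and DE PINHO, M.R. (2021) Optimal control with nonregular mixed constraints: an optimization approach. *SIAM J. Control Optim.* **59**.

BONNANS, J.F., DUPUIS, X. and PFEIFFER, L. (2014) Second-order sufficient conditions for strong solutions to optimal control problems. *ESAIM Control Optim. Calc. Var.* **20**, 704–724.

BONNANS, J.F. and HERMANT, A. (2009) No-gap second-order optimality conditions for optimal control problems with a single state constraint and control. *Math. Program.* **117**, 21–50.

DAVYDOV, A.A. (1994) *Qualitative Theory of Control Systems*. American Mathematical Society, Providence.

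DMITRUK, A.V. (2008) Jacobi type conditions for singular extremals. *Control and Cybernetics* **37** (2), 285–306.

DMITRUK, A.V. (2009) On the development of Pontryagin's maximum principle in the works of A.Ya. Dubovitskii and A.A. Milyutin. *Control and Cybernetics* **38** (4A), 923–957.

DMITRUK, A.V. and OSMOLOVSKII, N.P. (2022) Local minimum principle for an optimal control problem with a nonregular mixed constraint. arXiv:2202.01707.

GAMKRELIDZE, R.V. (1978) *Principles of Optimal Control Theory*. Plenum Press, New York.

LEVITIN, E.S., MILYUTIN, A.A. and OSMOLOVSKII, N.P. (1978) Conditions of high order for a local minimum in problems with constraints. *Russian Math. Surveys* **33** (6), 97–168.

MILYUTIN, A.A. and OSMOLOVSKII, N.P. (1998) *Calculus of Variations and Optimal Control*. American Mathematical Society, Providence.

OSMOLOVSKII, N.P. (2004) Quadratic optimality conditions for broken extremals in the general problem of calculus of variations. *J. Math. Sci.* **123** (3), 3987–4122.

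OSMOLOVSKII, N.P. (2009) Second order conditions in optimal control problems with mixed equality-type constraints on a variable time interval. *Control and Cybernetics* **38** (4B).

OSMOLOVSKII, N.P. (2011) Sufficient quadratic conditions of extremum for discontinuous controls in optimal control problems with mixed constraints. *J. Math. Sci.* **173**, 1–106.

OSMOLOVSKII, N.P. (2012) Necessary quadratic conditions of extremum for discontinuous controls in optimal control problems with mixed constraints. *J. Math. Sci.* **183**, 435–576.

TAKENS, F. (1976) Constrained equations; a study of implicit differential equations and their discontinuous solutions. *Lecture Notes in Mathematics* **525**, Springer, 143–234.

WHITNEY, H. (1943) Differentiable even functions. *Duke Math. J.* **10**, 159–160.
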